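# The Limits of Sparse Partitions for Universal Steiner Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jia, Lin, Noubir, Rajaraman and Sundaram showed that a metric with a $(\sigma,I)$-partition scheme has a universal Steiner tree with stretch $O(\sigma^2 I\log k)$ on every set of $k$ terminals. We determine how far this reduction can be improved. For $\sigma\ge32$, $I\ge6$ and $k\ge2$, the best stretch that can be guaranteed on sets of at most $k$ terminals is
$$\min\{k,\ \sqrt{k\sigma I},\ \sigma^2I,\ \sigma I^2\},$$
up to factors polylogarithmic in $k$. In particular, when $I\ge\sigma$ and $k\ge\sigma^3I$, the factor $\sigma^2I$ is necessary up to $O(\log\sigma)$. We also prove a lower bound of $\Omega(\sigma I\log k)$ for $k\ge(\sigma I)^2$.

The hard metrics come from structural Ramsey theory. They are finite, but we give no bound on their size. In terms of the number $n$ of vertices the situation is different: stretch $O(\sigma^2\log^2(2I)\log n)$ is always achievable. This gives stretch $O(\log^2h\cdot\log n)$ for $K_h$-minor-free metrics. Throughout, a tree may use an edge between any two points of the metric.

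## 1 Introduction

Suppose that each node of a network stores a single next hop toward a server. When some of the nodes become active, the network pays for the union of their routes. The designer wants this cost to be close to that of an optimal Steiner tree, whichever nodes are active. This is the Universal Steiner Tree (UST) problem of Jia, Lin, Noubir, Rajaraman and Sundaram [12].

Their solution uses one property of the metric. For every $r$, it should be possible to cut the metric into parts of diameter at most $\sigma r$ so that each ball of radius $r$ meets at most $I$ parts. From such a *$(\sigma,I)$-partition scheme* they build a tree of stretch $O(\sigma^2I\log_\sigma n)$. Their analysis in fact gives $O(\sigma^2I(1+\log_\sigma k))$ on sets of $k$ terminals, however large the metric is.

A factor $\sigma I$ is to be expected, since a path of length $\sigma r$ can meet about $\sigma I$ parts. The second factor $\sigma$ enters only because partitions at different scales have to be made nested, and it looks like an artifact of the construction. We show that when $I\ge\sigma$, no construction can avoid it.

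### 1.1 Our results

Let $\alpha(\sigma,I,k)$ be the best stretch on sets of at most $k$ terminals that can be guaranteed in all finite metrics with a $(\sigma,I)$-partition scheme. In this summary $\sigma\ge32$ and $I\ge6$.

- We determine $\alpha(\sigma,I,k)$ up to factors polylogarithmic in $k$ (Theorem 1). For $I\ge\sigma$ and $k\ge\sigma^3I$, the lower bound is $\Omega(\sigma^2I/\log\sigma)$. For example, $\alpha(\sigma,\sigma,\sigma^4)=\Omega(\sigma^3/\log\sigma)$, while [12] gives $O(\sigma^3)$. For $I<\sigma$ and large $k$, the correct polynomial factor is $\sigma I^2$, and we give a new construction attaining it.

- We show that $\alpha(\sigma,I,k)=\Omega(\sigma I\log k)$ for $k\ge(\sigma I)^2$ (Theorem 2). In this range, the bound of [12] is therefore optimal up to a constant when $\sigma$ is constant.

- We show that the polynomial dependence on $I$ disappears if $\log k$ is replaced by $\log n$: every $n$-point metric with a $(\sigma,I)$-partition scheme has a tree of stretch $O(\sigma^2\log^2(2I)\log n)$ (Theorem 3). So the lower bounds above cannot hold with $n$ in place of $k$.

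### 1.2 Related work

For general metrics, Gupta, Hajiaghayi and Räcke [9] obtained stretch $O(\log^2n)$. For several restricted classes, the best bounds known to us come from inserting better partitions into the reduction of [12]. Filtser obtained in this way $\tilde O(\mathrm{ddim}^3)\log n$ for doubling dimension $\mathrm{ddim}$ [7], and $O(h^4\log n)$ for $K_h$-minor-free metrics [8]. Corollary 1 improves both. Trees restricted to the edges of a graph are studied in [2, 3]. Universal tours in spaces with partition schemes, measured by the number of terminals, are studied in [5].

Lower bounds of $\Omega(\log n)$ for UST follow from the online Steiner tree problem [11, 12] and from expanders [1]. Busch et al. [3] prove a lower bound for trees required to obey a given partition hierarchy, and Filtser [7] proves lower bounds on the partition parameters themselves. We know of no earlier lower bound for unrestricted trees that is superlinear in $\sigma$, or that is polynomial in $I$ for constant $\sigma$.

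Our proofs borrow several ideas. Ramsey's theorem is used to make local algorithms order-invariant by Naor and Stockmeyer [16]. We use instead the fixed-point form [13] of Nešetřil's Ramsey theorem for metric spaces [17]. Topological lower bounds for decompositions appear in Linial and Saks [14]. Lemma 3 is in the spirit of Slutsky's results on stabilizers [20]. In the upper bounds, Lemma 7 is a version of Ostrand's covers [19]. Lemma 9 uses the exponential shifts of [15], which Conroy and Filtser [4] applied to sparse covers, together with the local lemma as in [7]. The telescoping of ball sizes is as in [6].

## 2 A framework for bounding the reduction

Logarithms are to base 2, and $B(v,r)$ is the closed ball.

**Definition 1 ([12]).** An $(r,\sigma,I)$-partition of a metric has parts of diameter at most $\sigma r$, and every ball of radius $r$ meets at most $I$ of them. A metric has a *$(\sigma,I)$-partition scheme* if such a partition exists for every $r>0$.

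We always assume $\sigma,I\ge1$. A partition scheme passes to subspaces.

**Definition 2.** Let $(V,d)$ be a finite metric with root $o$, and let $T$ be a spanning tree of $V$. For a nonempty $S\subseteq V\setminus\{o\}$, let $\|T_{S+o}\|$ be the length of the minimal subtree containing $S$ and $o$. Let $\mathrm{Opt}(S)$ be the length of an optimal Steiner tree for these points. The *$k$-stretch* of $T$ is the maximum of $\|T_{S+o}\|/\mathrm{Opt}(S)$ over $|S|\le k$, and its *stretch* is the maximum over all $S$. We define $\alpha(\sigma,I,k)$ as the supremum of the minimum $k$-stretch over finite rooted metrics with a $(\sigma,I)$-partition scheme.

The tree in this definition may depend on $k$. The function $\alpha$ is nondecreasing in each argument. The star centered at $o$ shows that $\alpha(\sigma,I,k)\le k$.

**Theorem 1.** *Let $\sigma\ge32$, $I\ge6$, $k\ge2$, and $\mu=\min\{k,\sqrt{k\sigma I},\sigma^2I,\sigma I^2\}$. Then*
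$$\Omega\!\left(\frac{\mu}{\log\min\{\sigma,I,k\}}\right)\le\alpha(\sigma,I,k)\le O(\mu\log^3k).$$

**Theorem 2.** *For $\sigma\ge16$, $I\ge4$ and $k\ge2\sigma I$, we have $\alpha(\sigma,I,k)=\Omega\big(\sigma I\log\frac{k}{\sigma I}\big)$.*

**Theorem 3.** *Every rooted metric on $n\ge2$ points with a $(\sigma,I)$-partition scheme has a spanning tree of stretch $O(\sigma^2\log^2(2I)\log n)$.*

The lower bounds use the *ordered rational Urysohn space* $(U,d_U,<)$. This is a countable, linearly ordered metric space with rational distances. Every ordered rational one-point extension of a finite subspace is realized in $U$. Every order-preserving isometry between finite subspaces extends to an automorphism of $U$. Let $G$ be the automorphism group, with the topology of pointwise convergence on the discrete set $U$. We need three known facts.

**Fact 1 ([13, 17]).** Every continuous action of $G$ on a nonempty compact Hausdorff space has a fixed point.

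**Fact 2 (Neumann's separation lemma [18]).** If a group acts with all orbits infinite, then every finite set $A$ has a translate disjoint from $A$.

**Fact 3 (Lebesgue; see [10]).** The cube $[0,1]^q$ has finite open covers by sets of arbitrarily small diameter in which every point lies in at most $q+1$ sets. Conversely, if no member of a finite closed cover meets two opposite faces, then some point lies in at least $q+1$ members.

## 3 A metric space with sparse partitions

We build an infinite space whose points record which clusters they belong to at each scale. Fix integers $m\ge0$, $q\ge1$ and $L\ge1$. Put $\lambda=2^m$ and $D=2^L$.

We define *labels* of level $j=L,L-1,\dots,0$ by downward induction. A *weighting* of level $i$ is a finitely supported function from the labels of level $i$ to $[0,1]$. A label of level $j$ is a pair $(u,\varphi)$. Here $u\in U$ is its *leader*, and its *snapshot* $\varphi=(\varphi_i)_{j+m<i\le L}$ consists of one weighting of each indicated level. Informally, a label is a cluster, and the snapshot gives its location at much larger scales. We write $\|\cdot\|_\infty$ for the maximum norm on weightings.

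**Definition 3.** Let $X$ be the set of tuples $x=(p;f_0,\dots,f_L)$, where $p\in U$ is the *base point* and $f_j$ is a weighting of level $j$, that satisfy the following for every $j$.

- **(X1)** The support of $f_j$ has at most $2q+2$ labels, and $\|f_j\|_\infty\ge1/2$.
- **(X2)** If $f_j(u,\varphi)>0$, then $d_U(p,u)\le2\lambda2^j$.
- **(X3)** If $f_j(u,\varphi)>0$, then $2^i\|f_i-\varphi_i\|_\infty\le2\lambda2^j$ for all $i>j+m$.

For distinct $x,x'\in X$, set
$$d(x,x')=\min\Big\{D,\ \max\big\{1,\ d_U(p,p'),\ \max_j2^j\|f_j-f'_j\|_\infty\big\}\Big\}.$$
Add a root $o$ at distance $D$ from every point of $X$.

This is a metric. The group $G$ acts on labels, on weightings and on $X$ by moving all the points of $U$ that occur in them. The action on $X$ is isometric. Let $U(x)$ be the finite set of points of $U$ occurring in $x$, including those inside nested snapshots. An automorphism that fixes $U(x)$ pointwise fixes $x$.

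**Lemma 1.** *The space $X+o$ has a $(16\lambda,2q+2)$-partition scheme.*

**Proof:** For $r<1$ use singletons, and for $r\ge D/2$ use a single part. Otherwise choose $j\le L$ with $2^{j-2}\le r<2^{j-1}$. Make $o$ a singleton. Assign to each $x$ a label $a(x)$ with $f_j(a(x))\ge1/2$, and group together points with the same label.

If $d(x,x')\le r$, then $\|f_j-f'_j\|_\infty<1/2$, so $a(x')$ lies in the support of $f_j$. Hence $B(x,r)$ meets at most $2q+2$ parts.

Suppose that $a(x)=a(x')$. By (X2) and (X3), the base points and the levels $i>j+m$ contribute at most $4\lambda2^j$ to $d(x,x')$. A level $i\le j+m$ contributes at most $2^i\le\lambda2^j$. So each part has diameter at most $4\lambda2^j\le16\lambda r$. □

## 4 Invariant trees

Fix $k$, and write $\alpha=\alpha(16\lambda,2q+2,k)$. By Lemma 1, every finite subspace of $X+o$ containing $o$ has a tree of $k$-stretch at most $\alpha$. We pass to a single tree on all of $X$ that is invariant under $G$.

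We encode a rooted tree by the length $b(x,y)$ of the common portion of the root paths of $x$ and $y$. Write $\mathrm{MST}(S+o)$ for the length of a minimum spanning tree of $S\cup\{o\}$.

**Lemma 2.** *There is a symmetric, $G$-invariant function $b:X\times X\to[0,\alpha D]$ such that:*

1. *$b(x,z)\ge\min\{b(x,y),b(y,z)\}$ and $b(x,x)\ge D$;*
2. *$d(x,y)\le b(x,x)+b(y,y)-2b(x,y)$;*
3. *for every $S=\{x_1,\dots,x_s\}$ with $s\le k$, taking an empty maximum to be $0$,*
$$\sum_{i=1}^s\Big(b(x_i,x_i)-\max_{l<i}b(x_i,x_l)\Big)\le\alpha\cdot\mathrm{MST}(S+o).$$

**Proof:** Each instance of symmetry or of conditions 1–3 is a closed condition on the compact space $[0,\alpha D]^{X\times X}$, and involves finitely many points. Any finite collection of these conditions is satisfied by a tree of $k$-stretch at most $\alpha$ on the points involved. Indeed, the left side of condition 3 is then $\|T_{S+o}\|$, and $\mathrm{Opt}(S)\le\mathrm{MST}(S+o)$.

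The set of all solutions is therefore nonempty and compact. It is preserved by the action $(gb)(x,y)=b(g^{-1}x,g^{-1}y)$. This action is continuous because $g\mapsto g^{-1}x$ is locally constant. Apply Fact 1. □

Let $\mathcal T$ be the set of pairs $(x,t)$ with $0\le t\le b(x,x)$, where $(x,t)$ and $(y,t)$ are identified if $b(x,y)\ge t$. The pairs with first coordinate $x$ form the *root path* of $x$. It runs from $x$, at depth $b(x,x)$, to the root, at depth $0$. Condition 3 says that for $|S|\le k$,
$$\text{the union of the root paths of }S\text{ has length at most }\alpha\cdot\mathrm{MST}(S+o).\tag{1}$$

The group $G$ acts on $\mathcal T$ and preserves depth. For $z\in\mathcal T$, let $F(z)$ be the set of points of $U$ fixed by every element of the stabilizer of $z$. One may think of $F(z)$ as what a route still remembers when it reaches $z$. The next lemma shows that it must remember something nearby. Write $G_A$ for the pointwise stabilizer of $A\subseteq U$.

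**Lemma 3.** *Let $A\subset U$ be finite, let $p\in A$, and let $H$ be a subgroup of $G$ containing $G_A$. Let $C$ be the set of points fixed by $H$. Then $C\subseteq A$, and*
$$\sup_{g\in H}d_U(p,gp)\ge d_U(p,C),$$
*where the distance to the empty set is infinite.*

**Proof:** For every $v\in U$ and every finite $A'\subset U$, there is $g\in G_A$ with
$$d_U(gv,a')=\min_{a\in A}\big(d_U(v,a)+d_U(a,a')\big)\qquad\text{for all }a'\in A\cup A'.\tag{2}$$
If $v\in A$, take the identity. Otherwise the right side defines a rational one-point metric extension of $A\cup A'$. Place the new point in the same order position relative to $A$ as $v$. Realize it in $U$, and map $v$ to it by an automorphism fixing $A$.

Taking $A'=\{v\}$ shows that $G_A$ moves every $v\notin A$. Hence $C\subseteq A$.

Assume $p\notin C$, since otherwise there is nothing more to prove. As $H$ preserves a linear order, its orbits outside $C$ are infinite. Fact 2 gives $h\in H$ with $hA\cap A=C$. Let $\delta>0$ be the least distance between distinct points of $A\cup hA$.

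Given $v$ in the orbit $Hp$, apply (2) with $A'=hA$. Then $gv$ is at distance at least $d_U(v,A)+\delta$ from $hA\setminus C$, and at distance $d_U(p,C)$ from $C$. So $v'=h^{-1}gv\in Hp$ satisfies
$$d_U(v',A)\ge\min\{d_U(p,C),\ d_U(v,A)+\delta\}.$$
Iterate, starting from $v=p$, and recall that $p\in A$. □

**Lemma 4.** *Let $z$ lie on the root path of $x$, at distance $s$ from $x$. Let $p$ be the base point of $x$.*

1. *$F(z)\subseteq U(x)$, and $F(gz)=gF(z)$ for all $g\in G$.*
2. *$F(z)$ can only shrink as $z$ moves toward the root.*
3. *If $s<D/2$, then $F(z)$ contains a point $u$ with $d_U(p,u)\le2s$.*

**Proof:** The stabilizer $H$ of $z$ contains $G_{U(x)}$, and it can only grow as $z$ moves toward the root. The stabilizer of $gz$ is $gHg^{-1}$. With Lemma 3, this gives the first two statements.

For $g\in H$, Lemma 2(2) gives $d(x,gx)\le2s<D$. Hence $d_U(p,gp)\le2s$, and Lemma 3 gives the third statement. □

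## 5 Lower bounds for UST

We first find $q+1$ points at mutual distance 1 whose routes remember different low-level data. Until a route forgets the last of this data, it must also remember a higher-level leader, unless it has already traveled a distance comparable to $D$. In Section 5.2 we shift those higher-level leaders. A shift moves the points only a little, but gives them long new routes.

### 5.1 Nearby points with different routes

Choose points $u_{j,n}\in U$, for $-1\le j\le L$ and $n\in\mathbb Z$, ordered lexicographically. Require that distinct points $u_{j,n}$ and $u_{j',n'}$ be at distance $\gamma_j+\gamma_{j'}$, where $\gamma_{-1}=1/2$ and $\gamma_j=\lambda2^j$ for $j\ge0$. Such points exist by repeated one-point extension. We say that $u_{j,n}$ has *level* $j$.

A label of level $j$ is *standard* if its leader has level $j$ and all labels occurring in its snapshot are standard. If the base point has level $-1$ and all labels are standard, then (X2) holds. A *$\theta$-context* is a family of weightings $(f_j)_{\theta<j\le L}$, supported on standard labels, that satisfies (X1) and (X3) for all $j>\theta$.

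Let $W\subset U$ be finite, and let $x\in X$ have its base point in $W$. The *stem* of $x$, with respect to $W$, is the set of points $z$ on its root path with $F(z)\cap W\ne\emptyset$. By Lemma 4 it is a segment starting at $x$. The sets $F(z)\cap W$ along the stem form a finite chain, and we call the smallest one the *exit set* $E(x)$.

If the stems of $x$ and $x'$ meet, then $E(x)=E(x')$. This is because both sets can be read from the path between the meeting point and the root.

**Lemma 5.** *Let $0\le\theta\le L$. Fix a $\theta$-context and a finite set $W_0\subset U$. There are a finite set $W$ of points of level at most $\theta$, disjoint from $W_0$, and points $x_0,\dots,x_q\in X$ extending the context, with the following properties.*

- *(a) The $x_c$ are at mutual distance 1. Their labels are standard and their base points have level $-1$. Every point of $U(x_c)$ of level at most $\theta$ is in $W$.*
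- *(b) For $j\le\theta$, the level-$j$ weighting of $x_c$ has maximum 1 and at most $q+1$ labels in its support. It satisfies (X3) with right side 1.*
- *(c) The exit sets $E(x_c)$ are distinct.*
- *(d) Either the stem of $x_c$ has length at least $D/2$, or there is a level $j>\theta$ with $\lambda2^j<D$ such that the stem has length at least $\lambda2^j/2$ and $F(z)$ contains a point of level $j$ for every $z$ on the stem.*

**Proof:** Give $[0,1]^q$ the maximum norm. We define weightings $f_j(y)$ that depend continuously on $y\in[0,1]^q$. For $j>\theta$ they are constant and given by the context.

For $j=\theta,\dots,0$, use Fact 3 to choose a finite cover $\mathcal O_j$ of the cube by nonempty open sets, with each point in at most $q+1$ of them. Take the sets so small that each has diameter at most $1/(8L+8)$, and that
$$2^i\|f_i(y)-f_i(y')\|_\infty\le1\qquad\text{for all }i>j$$
whenever $y$ and $y'$ lie in a common set.

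For each $O\in\mathcal O_j$, choose $y_O\in O$ and a new leader of level $j$ outside $W_0$. Let $a_O$ be the label with this leader and with snapshot $(f_i(y_O))_{i>j+m}$. Let $f_j(y)$ give $a_O$ a weight proportional to the distance from $y$ to $[0,1]^q\setminus O$, normalized so that the maximum is 1. These weightings satisfy (b).

Divide the cube into equal closed subcubes of side $\varepsilon\le1/4$. Choose $\varepsilon$ so that $2^j\|f_j(y)-f_j(y')\|_\infty\le1$ for all $j$ whenever $\|y-y'\|_\infty\le\varepsilon$. Give each subcube center $y$ its own base point $p_y$ of level $-1$ outside $W_0$, and put
$$x_y=(p_y;f_0(y),\dots,f_L(y))\in X.$$
Let $W$ consist of these base points and the new leaders.

Color the subcube centered at $y$ by $E(x_y)$. A base point occurs in only one $x_y$. If the leader of $a_O$ occurs in $x_y$, then there is a chain
$$y\in O_1,\quad y_{O_1}\in O_2,\quad\dots,\quad O_s=O$$
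of sets of increasing levels, so $\|y-y_O\|_\infty\le1/8$. Now $E(x_y)$ is a nonempty subset of $W\cap U(x_y)$. It follows that the union of the subcubes of any one color has diameter at most $1/4+\varepsilon<1$.

By Fact 3, some $q+1$ subcubes of distinct colors have a common point. Their centers are within $\varepsilon$ of each other, and the corresponding points satisfy (a) and (c).

For (d), suppose that the stem has length $\Delta<D/2$. Let $z$ be on the root path at distance $s\in(\Delta,D/2)$ from $x_c$. By Lemma 4, $F(z)$ contains a point $u\in U(x_c)\setminus W$ within $2s$ of the base point. Its level $j$ exceeds $\theta$ and satisfies $\lambda2^j\le2s$. Since $U(x_c)$ is finite, a single $u$ works for values of $s$ arbitrarily close to $\Delta$. For this point $\lambda2^j\le2\Delta<D$. By Lemma 4(2), it belongs to $F(z')$ for every $z'$ on the stem. □

### 5.2 The polynomial factor

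**Proposition 1.** *Let $\lambda$ and $w$ be powers of two and $q$ an integer, with $2\le w\le\min\{\lambda,q\}$. Then*
$$\alpha(16\lambda,\ 2q+2,\ q\lambda w^2)\ge\frac{q\lambda w}{6\log w}.$$

**Proof:** Choose $\theta$ with $2^\theta\ge qw$, and choose $L$ so that $D=\lambda w2^\theta$. Define a $\theta$-context by downward induction on $j$. The weighting $f_j$ is supported on the labels
$$a_{j,n}=\big(u_{j,n},(f_i)_{i>j+m}\big),\qquad\text{with}\qquad f_j(a_{j,n})=\max\{0,\ 1-|n|/w\}.$$
Its support has size $2w-1\le2q+2$. Apply Lemma 5.

In (d), either the stem has length at least $D/2$, or there is a level $j$ with $\theta<j<\theta+\log w$. This makes $\log w$ possibilities. So some set $J$ of at least $q/\log w$ of the points $x_c$ share the same one.

We will find a power of two $s$ with $q\le s\le D$, and automorphisms $g_0,\dots,g_{M-1}$, where $M=D/s\le\lambda w^2/2$, such that:

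- (i) the stem of each $x\in J$ has length at least $\lambda ws/2$;
- (ii) $d(g_ax,g_{a+1}x)\le s$ for $x\in J$ and $0\le a<M-1$;
- (iii) the $|J|M$ images under the $g_a$ of the stems of the points of $J$ are pairwise disjoint.

*Case 1: the stems have length at least $D/2$.* Put $s=2^\theta$. Then $M=\lambda w$ and (i) holds. Let $g_a$ fix all points of $\bigcup_cU(x_c)$ of level above $\theta$, and send each $u_{i,n}\in W$ to $u_{i,n+aK}$. This is an order-preserving isometry of finite sets, so it extends to an automorphism. Take $K$ large enough that the sets $g_aW$ are disjoint.

The context is unchanged and the base points are at distance 1, so (ii) holds. For (iii), the images under a single $g_a$ are disjoint by (c). On an image under $g_a$, the set $F(z)$ meets $g_aW$. On an image under a different $g_{a'}$, it does not, by (a) and Lemma 4(1).

*Case 2: the points of $J$ share a level $j$.* Put $s=2^j/w$. Then $s\ge q$, $M=\lambda w^22^{\theta-j}\le\lambda w^2/2$, and (i) holds. Let $g_a$ send $u_{j,n}$ to $u_{j,n+a}$ for $|n|<w$, and fix all other points of $W\cup\bigcup_cU(x_c)$. None of these other points has level $j$, so this map again extends to an automorphism.

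To check (ii), compare $g_ax$ with $g_{a+1}x$. They have the same base point.

- At a level $i>j$, the weightings are equal.
- At level $j$, the weights are shifted by one position. This contributes $2^j/w=s$.
- At a level $i$ with $j-m\le i<j$, the labels involve no point of level $j$, so the weightings are equal.
- A level $i<j-m$ contributes at most $2^i<2^j/\lambda\le s$.

For (iii), note that $g_a$ fixes $W$ pointwise. It therefore maps the stem of $x$ to the stem of $g_ax$, and $E(g_ax)=E(x)$. By (c), two images can meet only if they come from the same $x$.

Since the action preserves depth, we would then have $g_az=g_{a'}z$ for some $z$ on the stem of $x$. Hence $g_aF(z)=g_{a'}F(z)$. By (d), $F(z)$ has a least element $u_{j,n}$ of level $j$. Comparing the least elements of level $j$ on the two sides gives $n+a=n+a'$, so $a=a'$.

*The terminal set.* In both cases let $S=\{g_ax:x\in J,\ 0\le a<M\}$. Then $|S|\le(q+1)M\le q\lambda w^2$. By (a) and (ii),
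$$\mathrm{MST}(S+o)\le D+M(s+q)\le3D.$$
By (i) and (iii), the union of the root paths of $S$ has length at least $|J|M\lambda ws/2=|J|\lambda wD/2$. Now (1) gives $\alpha\ge|J|\lambda w/6$. □

**Proof of the lower bound in Theorem 1:** Let $\lambda$ be the largest power of two not exceeding $\sigma/16$, and let $q=\lfloor I/2\rfloor-1$. Both are at least 2.

If $k\ge4\lambda q$, apply Proposition 1 with $w$ the largest power of two not exceeding $\min\{\lambda,q,\sqrt{k/(\lambda q)}\}$. Then $q\lambda w=\Omega(\mu)$ and $w\le\min\{\sigma,I,k\}$.

If $16\le k<4\lambda q$, repeatedly halve $\lambda$ or decrement $q$, keeping both at least 2, until $4\lambda q\le k$. At that point $4\lambda q>k/2$, and Proposition 1 with $w=2$ gives $\Omega(k)$. For $k<16$ use $\alpha\ge1$. □

### 5.3 The logarithmic factor

The metric is a maximum over levels, so all levels can change at once along a path of length $D$. This lets us collect a contribution from each level.

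**Proof of Theorem 2:** We show that for every power of two $\lambda\ge1$ and all integers $q,N\ge1$,
$$\alpha(16\lambda,\ 2q+2,\ 4q\lambda2^N)\ge Nq\lambda/6.$$
The theorem follows by choosing $\lambda$ and $q$ as large as $\sigma$ and $I$ allow, and $N=\lfloor\log(8k/(\sigma I))\rfloor$.

Choose $j_0$ with $2^{j_0}\ge2q$, and let $L=j_0+m+N$. Call the multiples of $2^{j_0}$ in $[0,D]$ *times*. There are $\lambda2^N+1$ of them. For a time $t$, let $\theta(t)$ be the largest $\theta\le L$ such that $2^\theta$ divides $t$.

We process the times in nonincreasing order of $\theta(t)$. At time $t$ we construct $q+1$ points, and call one of them $x^t=(p^t;f_0^t,\dots,f_L^t)$. Once all multiples of $2^i$ have been processed, we extend $f_i^t$ to all $t\in[0,D]$ by linear interpolation between consecutive multiples. This gives
$$2^i\|f_i^t-f_i^{t'}\|_\infty\le|t-t'|.\tag{3}$$

To process $t$, apply Lemma 5 to $(f_j^t)_{j>\theta(t)}$. Take for $W_0$ the union of the sets $U(x)$ over all points $x$ constructed earlier.

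We must check that this family is a context. By (b), each $f_j^t$ is a convex combination of two weightings with maximum 1 and support size at most $q+1$. This gives (X1). A label $(u,\varphi)$ in its support comes from a time $t'$ with $\theta(t')\ge j$ and $|t-t'|\le2^j$. By (b) and (3), $2^i\|f_i^t-\varphi_i\|_\infty\le2^j+1\le2\lambda2^j$ for $i>j+m$. This gives (X3).

Let $S$ be the set of all constructed points, so $|S|\le4q\lambda2^N$. For consecutive times we have $d(x^t,x^{t'})\le2^{j_0}$: the levels $i\ge j_0$ are covered by (3), and the lower levels contribute at most $2^i$. Thus
$$\mathrm{MST}(S+o)\le D+D+q(\lambda2^N+1)\le3D.$$

The stems constructed at one time are disjoint by (c). They avoid the root paths of all earlier points, by the choice of $W_0$ and Lemma 4(1). For each of the $N$ values $\theta=j_0,\dots,j_0+N-1$, there are $D/2^{\theta+1}$ times with $\theta(t)=\theta$. By (d), each supplies $q+1$ stems of length at least $\lambda2^\theta$. The total length is at least $Nq\lambda D/2$, and (1) completes the proof. □

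## 6 Upper bounds for UST

### 6.1 From nested partitions to trees

Fix a finite rooted metric $V$ and a terminal set $S$. Take a shortest tour of $S+o$, and regard it as a circle of length $\ell$, where $\mathrm{Opt}(S)\le\ell\le2\,\mathrm{Opt}(S)$. For a position $\tau$ on the circle, let $v(\tau)$ be the nearest point of $S+o$ along the circle.

Let $S'\subseteq S$ and $r\le\ell$. Let $C(S',r)$ be the set of positions within $r/2$ of $S'$ along the circle. For any partition of $V$,
$$r\cdot\#\{\text{parts meeting }S'\}\le\int_{C(S',r)}\#\{\text{parts meeting }B(v(\tau),r)\}\,d\tau.\tag{4}$$
Indeed, a part containing a point of $S'$ is counted at every position within $r/2$ of that point.

The following lemma adapts the leader construction of [12].

**Lemma 6.** *Let $r_0>0$ and $r_{j+1}\ge2r_j$ for $j\ge0$. Let $\mathcal Q_0,\mathcal Q_1,\dots$ be partitions of $V$, each refining the next, with $\mathcal Q_0$ consisting of singletons. Suppose that:*

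- *the parts of $\mathcal Q_{j+1}$ have diameter at most $Ar_j$, where $A\ge1$;*
- *$B(v,r_j)$ meets at most $N+e_j(v)$ parts of $\mathcal Q_j$, where $e_j(v)\ge0$ and $\sum_je_j(v)\le\Gamma$.*

*Then a single spanning tree has $k$-stretch $O(A(N\log(2k)+\Gamma))$ for every $k$.*

**Proof:** Order $V$ by distance from $o$, and call the first point of a part its *head*. The parent of $v\ne o$ is the head of the smallest part containing $v$ whose head is not $v$. If there is no such part, the parent is $o$. The ancestors of a terminal are then $o$ and the heads of the parts containing it. They all lie in $B(o,\mathrm{Opt}(S))$.

Let $j^*$ be the least index with $r_{j^*}\ge\mathrm{Opt}(S)$. At most $N+\Gamma$ vertices of $T_{S+o}$ are heads of parts of $\mathcal Q_{j^*}$. The edge from each to its parent has length at most $2\,\mathrm{Opt}(S)$.

Every other edge of $T_{S+o}$ joins, for some $j<j^*$, the head of a part of $\mathcal Q_j$ meeting $S$ to the head of the enclosing part of $\mathcal Q_{j+1}$. By (4), these edges have total length at most
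$$A\sum_{j<j^*}\Big(N\min\{\ell,kr_j\}+\int e_j(v(\tau))\,d\tau\Big)=O\big(A\ell\,(N\log(2k)+\Gamma)\big).\qquad\square$$

We also use the following way of making partitions nested, again as in [12]. Suppose that for each $r$ there is a partition $\mathcal P^r$ with parts of diameter at most $\beta r$, where $\beta\ge1$, such that $B(v,r)$ meets at most $n_r(v)$ parts. Take $r_0$ below the minimum distance, and put $r_j=(4\beta)^jr_0$. Starting from singletons, form $\mathcal Q_j$ by choosing a representative of each part of $\mathcal Q_{j-1}$ and merging parts whose representatives share a part of $\mathcal P^{2r_j}$.

By induction, the parts of $\mathcal Q_j$ have diameter at most $2\beta r_j+2r_j\le r_{j+1}$. Therefore
$$\text{we may take }A=16\beta^2,\text{ and }B(v,r_j)\text{ meets at most }n_{2r_j}(v)\text{ parts of }\mathcal Q_j.\tag{5}$$
With $\beta=\sigma$ and $n_r=I$, Lemma 6 recovers the bound $O(\sigma^2I\log(2k))$.

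### 6.2 Bounds in terms of the number of terminals

From now on $V$ has a $(\sigma,I)$-partition scheme. A partition *cuts* a set if the set meets more than one part.

**Lemma 7.** *For every $r>0$ and every positive integer $M$, there are $M$ partitions with parts of diameter at most $7\sigma Mr$ such that each ball of radius $r$ is cut by at most $I$ of them.*

**Proof:** Take a $(4Mr,\sigma,I)$-partition $\mathcal P$. For $c=1,\dots,M$, group the points $v$ according to the set $\{P\in\mathcal P:d(v,P)\le3cr\}$. If $v$ and $v'$ are grouped together, then $v'$ is within $3Mr$ of the part containing $v$. This gives the diameter bound.

If the $c$th partition cuts $B(v,r)$, then $|d(v,P)-3cr|\le r$ for some $P\in\mathcal P$. Such a part meets $B(v,4Mr)$, and it accounts for only one value of $c$. □

**Lemma 8.** *$V$ has a spanning tree with $k$-stretch $O(\sigma I^2\log^2(2\sigma I)\log(2k))$ for every $k$.*

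**Proof:** We may assume that $I$ is an integer. Let $\kappa=O(\log(2\sigma I))$ be a positive integer with $2^\kappa\ge35\sigma I\kappa$, and put $M=2\kappa I$. Call $1,\dots,M$ *colors*.

*Lists.* Give each color an infinite list of independent uniformly random colors. For a set $Y$ of at most $M/2$ colors, read each list up to and including its first entry outside $Y$. The probability of reading more than $10M$ entries in total is at most $\Pr[\mathrm{Bin}(10M,1/2)<M]\le e^{-3M}$. By a union bound, we can fix the lists so that at most $10M$ entries are read for every such $Y$.

*Construction.* Scale the metric so that the minimum distance exceeds $35\sigma M2^{2\kappa}$. For $i\ge0$, let $\Pi_{i,1},\dots,\Pi_{i,M}$ be given by Lemma 7 with $r=5\cdot2^i$. Let *block $t$* be $\{t\kappa,\dots,t\kappa+\kappa-1\}$. A color $c$ is *$t$-good* for $u$ if $\Pi_{i,c}$ does not cut $B(u,3\cdot2^i)$ for any $i$ in block $t$. At most $M/2$ colors fail to be $t$-good for $u$.

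We give each $v$ an anchor $u_t(v)$ within distance $2^{t\kappa}$ of $v$, and a color $c_t(v)$ that is $t$-good for that anchor. For $t=0,1$, take $u_t(v)=v$ and $c_t(v)=1$.

For $j$ in block $t$, put two points in the same part of $\mathcal Q_j$ if all of the following hold:

- they have the same $c_t$ and the same $c_{t+1}$;
- they share a part of $\Pi_{i,c_t}$ for every $i\ge j$ in block $t$;
- they share a part of $\Pi_{i,c_{t+1}}$ for every $i$ in block $t+1$.

When $j$ is the last index of block $t$, each part of $\mathcal Q_j$ has diameter at most $35\sigma M2^j\le2^{(t+2)\kappa}$. Choose one of its points as the anchor $u_{t+2}$ of all its points. Let their color $c_{t+2}$ be the first entry in the list of $c_{t+1}$ that is $(t+2)$-good for this anchor.

The whole part then lies in one part of $\Pi_{i,c_{t+2}}$ for each $i$ in block $t+2$. So $\mathcal Q_j$ refines $\mathcal Q_{j+1}$ at the end of a block. Inside a block, refinement is immediate. Also $\mathcal Q_0$ consists of singletons.

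*Sparsity.* Fix $x\in V$ and $j$ in block $t$. Suppose that $v,v'\in B(x,2^j)$ have the same pair $(c_t,c_{t+1})$. For each index $i$ used in the definition of $\mathcal Q_j$, both points are within $3\cdot2^i$ of the anchor of $v$ for the block containing $i$. Hence they share a part of $\mathcal Q_j$. It remains to count the pairs, and for $t=0$ there is only one.

For $t\ge1$, let $Y$ be the set of colors $c$ such that $\Pi_{i,c}$ cuts $B(x,5\cdot2^i)$ for some $i$ in block $t+1$. Then $|Y|\le M/2$. For $v\in B(x,2^j)$ and $i$ in block $t+1$, we have $d(x,u_{t+1}(v))\le2\cdot2^i$. So every color outside $Y$ is $(t+1)$-good for $u_{t+1}(v)$. Thus $c_{t+1}(v)$ occurs in the list of $c_t(v)$ no later than the first entry outside $Y$, and there are at most $10M$ pairs.

Apply Lemma 6 with $r_j=2^j$, $A=70\sigma M$, $N=10M$ and $\Gamma=0$. □

**Proof of the upper bound in Theorem 1:** If $k\le\sigma I$, then $\mu=k$ and the star suffices. Assume $k>\sigma I$. Section 6.1 gives $O(\sigma^2I\log k)$, and Lemma 8 gives $O(\sigma I^2\log^3k)$. It remains to obtain $O(\sqrt{k\sigma I})$.

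Let $K=\sqrt{k/(\sigma I)}>1$. As in [12], let band $i$ consist of the points $v$ with $2^i\le d(v,o)<2^{i+1}$. Take an $(r_i,\sigma,I)$-partition with $r_i=2^i/(K\sigma)$, and restrict it to band $i$. In each resulting part, join one point to $o$ and join the other points to that one.

An edge from a terminal to the chosen point of its part has length at most $\mathrm{Opt}(S)/K$. These edges cost at most $(k/K)\,\mathrm{Opt}(S)$ in total.

Let $S_i$ be the set of terminals in band $i$. By (4), the edges to $o$ used by $S_i$ cost at most $2K\sigma I$ times the length of $C(S_i,r_i)$. If $C(S_i,r_i)$ meets $C(S_{i'},r_{i'})$ with $i'>i$, then $2^{i'}<2^{i+1}+2^{i-1}+2^{i'-1}$, so $i'\le i+2$. Hence the edges to $o$ cost at most $6K\sigma I\ell$ in total. The $k$-stretch is $O(k/K+K\sigma I)=O(\sqrt{k\sigma I})$. □

### 6.3 A bound in terms of the number of vertices

**Lemma 9.** *There is $\beta=O(\sigma\log(2I))$, with $\beta\ge1$, such that for every $r>0$ some partition of $V$ has parts of diameter at most $\beta r$, and each $B(x,r)$ meets*
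$$O\Big(1+\log\frac{|B(x,\beta r)|}{|B(x,r)|}\Big)$$
*of its parts.*

**Proof:** Put $\rho=192r\ln(8I)$, $R=(\sigma+2)\rho$ and $\beta=2R/r+7$. Take a $(\rho,\sigma,I)$-partition $\mathcal P$.

For each $P\in\mathcal P$, let $\delta_P$ be the minimum of $\rho/2$ and an independent exponential variable of mean $96r$. Assign each $v$ to the part $P$ maximizing $\delta_P-d(v,P)$, breaking ties by a fixed order. The chosen part is within $\rho/2$ of $v$. This defines a random partition $\Pi$ with parts of diameter at most $(\sigma+1)\rho\le\beta r$.

Whether $\Pi$ cuts $B(z,6r)$ depends only on the variables of the at most $I$ parts meeting $B(z,\rho)$. The probability that one of these is truncated is at most $Ie^{-\rho/(192r)}=1/8$. For the untruncated variables, memorylessness shows that the two largest scores at $z$ differ by at most $12r$ with probability at most $1-e^{-1/8}\le1/8$. If neither event occurs, the ball is not cut. So it is cut with probability at most $1/4$.

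Scan $V$ in nonincreasing order of $|B(v,2r)|$, and keep a point if it is more than $4r$ from all points kept so far. Let $Z$ be the set of kept points. The balls $B(z,2r)$, $z\in Z$, are disjoint. Each $v$ has a point $z(v)\in Z$ within $4r$ such that $|B(z(v),2r)|\ge|B(v,2r)|$. For $z\in Z$, put
$$\xi_z=\frac{|B(z,2r)|}{2|B(z,2R+2r)|},\qquad c_z=\lceil\log_4(2/\xi_z)\rceil.$$

Take independent copies $\Pi_1,\Pi_2,\dots$ of $\Pi$. The event that $\Pi_1,\dots,\Pi_{c_z}$ all cut $B(z,6r)$ has probability at most $\xi_z/2$. It shares variables only with the events of points $z'$ with $d(z,z')\le R$. For these points,
$$B(z',2r)\subseteq B(z,R+2r)\subseteq B(z',2R+2r).$$
So their values $\xi_{z'}$ sum to at most $1/2$, and $\prod_{z'}(1-\xi_{z'})\ge1/2$. By the asymmetric Lovász local lemma, there is an outcome in which none of the events occurs.

For each $v$, choose $c(v)\le c_{z(v)}$ such that $\Pi_{c(v)}$ does not cut $B(v,2r)$. Group the points by $c(v)$ and by their part in $\Pi_{c(v)}$. Two points of $B(x,r)$ with the same value of $c$ are grouped together. So this ball meets at most $\max_{v\in B(x,r)}c_{z(v)}$ parts.

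For $v\in B(x,r)$, we have $|B(z(v),2r)|\ge|B(x,r)|$ and $B(z(v),2R+2r)\subseteq B(x,\beta r)$. The bound follows. □

**Proof of Theorem 3:** Apply (5) to the partitions of Lemma 9. Lemma 6 then applies with $A=16\beta^2$, $N=O(1)$ and
$$e_j(v)=O\Big(\log\frac{|B(v,r_{j+1})|}{|B(v,r_j)|}\Big).$$
These terms telescope, so $\Gamma=O(\log n)$. Taking $k=n$ gives stretch $O(\beta^2\log n)$. □

Metrics of doubling dimension $\mathrm{ddim}$ have $(1,8^{\mathrm{ddim}})$-partition schemes [12, Lemma 2]. Shortest-path metrics of $K_h$-minor-free graphs have sparse covers with padding $O(1)$ and overlap $O(h^4)$ [4, Theorem 5]. By the conversion in [12, Section 3.1], they have $(O(1),O(h^4))$-partition schemes.

**Corollary 1.** *Every rooted $n$-point metric of doubling dimension $\mathrm{ddim}\ge1$ has a spanning tree of stretch $O(\mathrm{ddim}^2\log n)$. The rooted shortest-path metric of a connected $n$-vertex $K_h$-minor-free graph has a spanning tree of stretch $O(\log^2h\cdot\log n)$, which need not be a subgraph.*

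## 7 Open Problems

We have determined the polynomial dependence of universal Steiner trees on the parameters of a partition scheme, when stretch is measured by the number of terminals. Several questions remain.

- *Logarithmic factors:* Theorem 1 gives the larger polynomial factor, and Theorem 2 gives the factor $\log k$. We have not obtained both in one instance. For $I\ge\sigma$ and $k\to\infty$, is the coefficient of $\log k$ closer to $\sigma I$ or to $\sigma^2I$?
- *Size of the hard metrics:* By the $O(\log^2n)$ bound of [9], a metric that forces stretch $\alpha$ has $2^{\Omega(\sqrt\alpha)}$ points. How small can the examples in Proposition 1 be made?
- *Bounds in terms of $n$:* Can the factor $\sigma^2$ in Theorem 3 be reduced to $\sigma$?
- *Universal tours:* The reduction of [12] gives the same factor $\sigma^2I$ for universal TSP. Our lower bounds concern trees only. Is this factor necessary for tours?

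## References

[1] A. Bhalgat, D. Chakrabarty, and S. Khanna. Optimal lower bounds for universal and differentially private Steiner tree and TSP. arXiv:1011.3770.

[2] C. Busch, D. Q. Chen, A. Filtser, D. Hathcock, D. E. Hershkowitz, and R. Rajaraman. One tree to rule them all: Poly-logarithmic universal Steiner tree. arXiv:2308.01199.

[3] C. Busch, C. Dutta, J. Radhakrishnan, R. Rajaraman, and S. Srinivasagopalan. On strong graph partitions and universal Steiner trees. arXiv:1111.4766.

[4] J. Conroy and A. Filtser. How to protect yourself from threatening skeletons: Optimal padded decompositions for minor-free graphs. arXiv:2504.00278.

[5] A. Erschler and I. Mitrofanov. Assouad–Nagata dimension and gap for ordered metric spaces. *Commentarii Mathematici Helvetici*, 2023.

[6] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. In *STOC*, 2003.

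[7] A. Filtser. Scattering and sparse partitions, and their applications. arXiv:2001.04447.

[8] A. Filtser. On sparse covers of minor free graphs, low dimensional metric embeddings, and other applications. arXiv:2401.14060.

[9] A. Gupta, M. T. Hajiaghayi, and H. Räcke. Oblivious network design. In *SODA*, 2006.

[10] W. Hurewicz and H. Wallman. *Dimension Theory*. Princeton University Press, 1941.

[11] M. Imase and B. Waxman. Dynamic Steiner tree problem. *SIAM Journal on Discrete Mathematics*, 4, 1991.

[12] L. Jia, G. Lin, G. Noubir, R. Rajaraman, and R. Sundaram. Universal approximations for TSP, Steiner tree, and set cover. In *STOC*, 2005. Numbering follows the full version of July 22, 2009.

[13] A. S. Kechris, V. G. Pestov, and S. Todorcevic. Fraïssé limits, Ramsey theory, and topological dynamics of automorphism groups. *Geometric and Functional Analysis*, 15, 2005. arXiv:math/0305241.

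[14] N. Linial and M. Saks. Low diameter graph decompositions. *Combinatorica*, 13, 1993.

[15] G. L. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. In *SPAA*, 2013.

[16] M. Naor and L. Stockmeyer. What can be computed locally? *SIAM Journal on Computing*, 24, 1995.

[17] J. Nešetřil. Metric spaces are Ramsey. *European Journal of Combinatorics*, 28, 2007.

[18] P. M. Neumann. The structure of finitary permutation groups. *Archiv der Mathematik*, 27, 1976.

[19] P. A. Ostrand. Dimension of metric spaces and Hilbert's problem 13. *Bulletin of the American Mathematical Society*, 71, 1965.

[20] K. Slutsky. Non-genericity phenomena in ordered Fraïssé classes. *Journal of Symbolic Logic*, 77, 2012.
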